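# Tour de Force: Triplet Methods Without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The triplet method recovers the accuracy of a weak supervision source in closed form from three sources that are conditionally independent given the label. When labels or source errors interact along cycles, such sources typically do not exist. We show that conditional independence can be replaced by a much weaker condition based on *zero forcing*. The resulting closed-form rules apply to pairwise Markov random fields with hidden variables, with unknown prior and any number of classes. Our main theorem is that the rules are *complete* for planar graphs observed on their boundary. All Ising models on such a graph are identifiable if and only if the rules solve it, and this happens exactly when the graph is reduced in the sense of resistor networks. This solves the planar Ising inverse problem with arbitrary fields and coupling signs, and the recovery extends to Potts and general discrete models. On lattices, we further show that one source per label suffices at the supervised rate, even when nearby errors are dependent.

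## 1 Introduction

Weak supervision replaces hand annotation with votes from noisy sources, whose accuracies must be learned without ground truth. Fu et al. (2020) showed that this step can be done in closed form. If three sources are conditionally independent given a label $Y$ in their Ising model, then

$$\mathbb E[v_iY]^2=\mathbb E[v_iv_j]\,\mathbb E[v_jv_k]^{-1}\,\mathbb E[v_iv_k].\tag{1}$$

Their model is designed for many dependent labels, such as frames or pixels, and they close by proposing closed-form estimation for further problems.

However, the dependencies that motivate the model also destroy the triplets. Formula (1) needs a label whose removal cuts the graph into three pieces, and an interior pixel with one source never does. Which latent variable models can still be solved in closed form, and which cannot be solved at all?

Our starting point is that (1) survives if its scalars become contingency tables and its division becomes a pseudoinverse. The other two sources are replaced by groups from which the label can be reached by a propagation rule. These groups may be far from the label, and they may remain dependent given it. We prove the following results:

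- We give closed-form moves that identify a latent Markov random field whenever they dismantle its graph. No genericity, symmetry, known prior or correlation decay is needed (Theorem 1).
- We prove that on planar graphs observed on the boundary, the moves succeed whenever any method can succeed for all Ising models on the graph (Theorem 2). For example, $4L$ votes on the border of a hidden $L\times L$ image determine every parameter of the model.
- We bound the sampling error (Theorem 3). For $D$ labels on a lattice with one source each and locally dependent errors, we obtain the optimal rate $\sqrt{\log D/n}$ in linear time (Theorem 4).

The closest earlier results cover trees (Chang, 1996) and planar ferromagnets with no external field (Galashin and Pylyavskyy, 2020). The latter rests on the free-fermion structure of that model, which is lost once there are fields or more than two classes.

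## 2 Weak Supervision with Dependent Labels

In this section, we fix the model and define what it means to recover it.

### 2.1 Problem Setup

We are given a finite simple graph $G=(V,E)$ with a variable $X_v$ at each vertex. The *hidden* vertices are task labels with values in $[k]$. The *observed* vertices $O$ are sources. Each source has its own finite alphabet, which may include an abstain symbol, and all alphabets have size at most $q$. We see $n$ independent copies of $X_O$. We write $N(v)$ for the neighbors of $v$, and $N[F]$ for a set $F$ together with its neighbors.

### 2.2 Label Model

The joint distribution is

$$P_\theta(x)\propto\exp\Big(\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big).\tag{2}$$

Each potential is centered to sum to zero in each argument, so $P_\theta$ determines $\theta$. The model of Fu et al., written in terms of ternary votes, is a special case.

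We call the model **nonsingular** if the entrywise exponential $\psi_{uz}=\exp\theta_{uz}$ has rank $k$ for every edge $uz$ with $z$ hidden. For an Ising model, this says only that those couplings are nonzero. Singleton potentials and edges between sources are unrestricted.

For given alphabets, $G$ is **identifiable** if any two nonsingular models on $G$ with the same law of $X_O$ agree after permuting the states of each hidden variable.

## 3 Learning the Label Model

First, we state the identity that replaces conditional independence (Section 3.1). Then, we turn it into an algorithm (Section 3.2).

### 3.1 Routes

Start with the observed vertices marked *known*. A known vertex with exactly one unknown neighbor may *force* that neighbor, which then becomes known. This is the zero forcing rule (AIM Work Group, 2008).

A **route** is a sequence of forces, possibly empty. It *reaches* the vertices it forces, and its **body** $F$ is the set of vertices that do the forcing. The reached vertices are exactly the hidden vertices of $N[F]$. Two vertex sets are **separated** if they are disjoint and no edge joins them. They may still be joined by many paths.

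Take two routes with separated bodies $F_1,F_2$, and put $A_i=F_i\cap O$. Let $C\subseteq O\setminus(F_1\cup F_2)$ contain the observed vertices of both sets $N[F_i]\setminus F_i$. Fix a value $c$ of $X_C$. For a function $h$ of all the variables, define the matrix

$$M[h](\alpha,\beta)=\mathbb E\big[h(X)\,\mathbf 1\{X_{A_1}=\alpha,\ X_{A_2}=\beta\}\ \big|\ X_C=c\big].$$

Write $M=M[1]$, and let $M^+$ be its pseudoinverse.

**Proposition 1.** *In a nonsingular model, suppose $f$ depends only on the variables in $N[F_1]\cup C$, and $g$ only on those in $N[F_2]\cup C$. Then*

$$M[fg]=M[f]\,M^+\,M[g].$$

The proof is in Appendix A.1. The functions $f$ and $g$ may be dependent, or even equal.

### 3.2 Three Moves

Each move computes some potentials and deletes them from the model.

**Direct move.** Suppose $x$ is observed and has no hidden neighbor. Its conditional law given its neighbors is observable, and this yields every potential involving $x$. Delete $x$.

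**Triplet move.** Suppose $x$ is observed and has exactly one hidden neighbor $z$. Suppose also that two routes reach $z$, and that $\{x\},F_1,F_2$ are pairwise separated. Let $C$ consist of the observed vertices outside these three sets that are adjacent to one of them. Put

$$K(\xi,a)=P(X_x=\xi\mid X_z=a,X_C=c),\qquad \pi_a=P(X_z=a\mid X_C=c).$$

By the Markov property at $x$, the observable table $M_\xi=M[\mathbf 1\{X_x=\xi\}]$ equals $M[K(\xi,X_z)]$. Since $z\in N[F_1]\cap N[F_2]$, two applications of Proposition 1 give

$$\mathbf 1^\top M_\xi M^+M_{\xi'}M^+M_{\xi''}\mathbf 1=\sum_{a}\pi_a\,K(\xi,a)K(\xi',a)K(\xi'',a).\tag{3}$$

The right side is the law of three conditionally independent *copies* of the single source $x$. It determines $K$ up to column order, and hence every potential involving $x$. Delete $x$ and declare $z$ observed.

With two copies, (3) has a familiar form. For $\pm1$ variables with $\mathbb E[X_x\mid X_z,c]=aX_z$, it reads

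$$a^2=\mathbf 1^\top M[X_x]\,M^+M[X_x]\,\mathbf 1.$$

When the classes are balanced and each body is one symmetric source attached only to $z$, this is (1).

**Edge move.** Suppose $xx'$ is an edge between observed vertices, and there are two routes with separated bodies such that

- the first reaches every hidden neighbor of $x$, and $F_1\cap N[x']=\emptyset$;
- the second reaches every hidden neighbor of $x'$, and $F_2\cap N[x]=\emptyset$.

Fix the values of all other observed vertices adjacent to $F_1\cup F_2\cup\{x,x'\}$. Let $Q_{ab}(\alpha,\beta)$ be the probability of these values together with $X_x=a$, $X_{x'}=b$, $X_{A_1}=\alpha$ and $X_{A_2}=\beta$. Then, with $\psi=\exp\theta_{xx'}$,

$$\frac{\psi(a,b)\,\psi(1,1)}{\psi(a,1)\,\psi(1,b)}=\frac{\mathbf 1^\top Q_{ab}\mathbf 1}{\mathbf 1^\top Q_{a1}Q_{11}^+Q_{1b}\mathbf 1}.\tag{4}$$

This determines $\theta_{xx'}$. Delete the edge.

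> **Algorithm 1: Forcing Triplet Method**
>
> **Input:** the graph $G$, a sequence of moves, and the table of the observed variables they use.
>
> **For** each move:
> 1. Compute its potentials directly, by (3), or by (4).
> 2. Divide them out of the table. In a triplet move, remove $\psi_{xz}$ by applying $\psi_{xz}^+$, which replaces the index $x$ by $z$.
>
> **Return** the computed potentials.

Appendix A.2 verifies these steps. We call $G$ **solvable** if some sequence of moves deletes all its vertices. Solvability depends only on $G$ and $O$.

## 4 Theoretical Analysis

We first show that the method is sound on every graph and complete in the planar case. Then we bound its sampling error. Proofs are in Appendix B.

**Identifiability.**

**Theorem 1.** *If $G$ is solvable, then it is identifiable for every $k$ and all source alphabets. Given the law of $X_O$ under any nonsingular model, Algorithm 1 returns $\theta$ up to permutations of hidden states.*

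**Completeness.** A graph is **circular planar** if it is drawn in a disk without crossings, with the observed vertices on the boundary circle and the hidden vertices inside.

Its *medial graph* is drawn as follows. Mark the midpoint of each edge, and mark a point of the circle on each side of each observed vertex. Around every vertex, join consecutive midpoints. For an observed vertex, begin and end at its two marked points. An isolated hidden vertex gets a small circle around it. Going straight through each midpoint splits this drawing into curves, called *strands*.

The graph is **reduced** if no strand is closed, no strand crosses itself, and no two strands cross twice. This can be checked in polynomial time by tracing the strands.

**Theorem 2.** *For a circular planar graph $G$, the following are equivalent:*

*(a) $G$ is identifiable when all variables are binary.*

*(b) $G$ is reduced.*

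*(c) $G$ is solvable.*

*(d) $G$ is identifiable for every $k$ and all source alphabets.*

A tree with observed leaves is reduced when all hidden degrees are at least three, which is Chang's condition. For a loopy example, take a hidden $L\times L$ grid and attach a source to both ends of every row and column. Its strands are diagonal lines, so it is reduced.

**Corollary 1.** *In every nonsingular model on this grid, the law of the $4L$ border votes determines all $\Theta(L^2)$ potentials, up to permutations of hidden states.*

**Sampling Error.** Assume known bounds $d,B,\sigma$: degrees are at most $d$, entries of $\theta$ are at most $B$ in absolute value, and each $\psi_{uz}$ with $z$ hidden has $k$th singular value at least $\sigma$. On data, Algorithm 1 starts from the empirical table and uses ridge inverses in (3) and (4).

The *window* of a sequence of moves is the union of the closed neighborhoods of its bodies, its deleted vertices, and the endpoints of its deleted edges.

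**Theorem 3.** *Consider any sequence of moves whose window has $w$ vertices. With probability at least $1-\delta$, Algorithm 1 estimates all the potentials it deletes, up to permutations of hidden states, with entrywise error at most*

$$e^{c_0w^2}\sqrt{\frac{\log(2/\delta)}{n}},$$

*where $c_0$ depends only on $q,d,B,\sigma$. The running time is $O(nw)+e^{O(w)}$.*

The size of the graph outside the window does not enter.

**Optimality with Dependent Errors.** Place $D=L^p$ labels on the torus $(\mathbb Z/L\mathbb Z)^p$, with nearest-neighbor edges. Give each label a single source, and join any two sources whose sites are within $\ell_\infty$ distance $r$. These extra edges model a detector that errs in patches. Every vertex and edge has its own unknown potential.

**Theorem 4.** *Let $L\ge 3r+5$. There is an $O(nD)$-time estimator that, with probability at least $1-\delta$ and up to permutations of hidden states, satisfies*

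$$\|\hat\theta-\theta\|_\infty\le C_0\sqrt{\frac{\log(2D/\delta)}{n}}.$$

*The constants depend only on $p,r,q,B,\sigma$. Conversely, let the model class be nonempty, $D\ge16$ and $n\ge\log D/(2B^2)$. Every estimator, even one that sees the true labels, has error at least $\sqrt{\log D/(8n)}$ with probability at least $1/2$ on some model.*

**Interpreting the Results.** On circular planar graphs, Theorem 2 leaves no gap between identifiability and closed-form solvability. Its proof also shows that ferromagnets with no field are the worst case: if they are identifiable, then so is every nonsingular model. In Theorem 4 with $p\ge2$ and $r\ge1$, no label separates any two sources, yet hiding the labels costs only a constant factor.

The results have limits. The graph must be supplied. Necessity in Theorem 2 concerns recovery at all parameter values, so a graph that is not reduced may still be identifiable for generic ones. Our constants are large, and in Corollary 1 the window is the whole graph, so the cost there is not polynomial in $L$. We report no experiments.

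## 5 Related Work

**Latent Variable Estimation.** Three conditionally independent views underlie the results of Allman et al. (2009), Anandkumar et al. (2014), Chaganty and Liang (2014), and Fu et al. (2020). Stanghellini and Vantaggi (2013) characterize local identifiability with one hidden binary variable.

Several of our algebraic steps have precedents. Products such as $M_\xi M^+$ are the observable operators of Hsu et al. (2012). The table in our triplet move is a block term decomposition (De Lathauwer, 2008). Inverting a known channel is the effect restoration of Kuroki and Pearl (2014). On chains, Hu and Shum (2012) handle dependent observations by conditioning on adjacent ones. Routes supply the rank conditions for such arguments on loopy graphs, at every nonsingular parameter value.

**Graphical Models with Hidden or Noisy Variables.** Structure learning results assume isolated hidden vertices (Bresler et al., 2008), locally tree-like graphs with correlation decay (Anandkumar and Valluvan, 2013), known flip rates (Goel et al., 2019), or trees (Katiyar et al., 2020). These works also learn the graph, which we do not.

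**Planar Inverse Problems.** Reduced graphs are those on which conductances can be recovered from boundary measurements (Colin de Verdière et al., 1996; Curtis et al., 1998). Johnson (2012) extended this to nonlinear resistors, and Galashin and Pylyavskyy (2020) proved the analogue for zero-field ferromagnets. We borrow from this literature the medial graph, the strategy of peeling boundary edges and spikes, and the star–triangle argument for necessity. Our contribution is to carry out the peeling for arbitrary discrete fields, where neither harmonic continuation nor free fermions are available.

**Zero Forcing.** Burgarth and Maruyama (2009) use zero forcing to identify spin Hamiltonians from their dynamics. Burgarth (2017) applies it to the transition graph of a Markov chain.

## 6 Conclusion

We have extended the triplet method from conditionally independent sources to separated forcing routes. The extension solves every identifiable circular planar graph, and it learns lattice models with dependent errors at the supervised rate. A complete criterion for nonplanar graphs and the optimal dependence on the window size remain open.

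## A Further Algorithmic Details

### A.1 Proof of Proposition 1

Let $z$ be a hidden neighbor of $u$, and fix the other neighbors of $u$. The matrix $P(X_u=\xi\mid X_z=a,\dots)$ is $\psi_{uz}$ with rows and columns rescaled by positive numbers, so it has rank $k$. Hence there is $\tau>0$ such that all these matrices $K$ satisfy $\|Kh\|_1\ge\tau\|h\|_1$ for every $h$. Under the bounds of Section 4, $\tau$ depends only on $q,d,B,\sigma$.

**Lemma 1.** *Let $F$ be the body of a route, let $A=F\cap O$, and let $R$ be the set of hidden vertices of $N[F]\setminus F$. Fix values $c$ on the observed vertices of $N[F]\setminus F$. Then the matrix $\Phi(\alpha,\rho)=P(X_A=\alpha\mid X_R=\rho,c)$ satisfies $\|\Phi h\|_1\ge\tau^{|F|}\|h\|_1$ for all $h$.*

*Proof.* Write the route as $u_1\to z_1,\dots,u_t\to z_t$, where $t=|F|$. Define the signed measure

$$\nu(x_F,\rho)=P(X_F=x_F\mid X_R=\rho,c)\,h(\rho),$$

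and let $\nu_i$ be its marginal on $A\cup\{z_1,\dots,z_i\}$. Then $\nu_0=\Phi h$, $\nu_t=\nu$ and $\|\nu\|_1=\|h\|_1$.

By the Markov property, $\nu$ is $P(x_{u_i}\mid x_{N(u_i)})$ times a function that does not involve $x_{u_i}$. By the forcing rule, none of $z_{i+1},\dots,z_t$ lies in $N[u_i]$. Summing them out therefore gives

$$\nu_i=P(x_{u_i}\mid x_{N(u_i)})\,\nu_i',$$

where $\nu_i'$ does not involve $x_{u_i}$. In particular, $\|\nu_i\|_1=\|\nu_i'\|_1$. For each fixed value of the remaining variables, summing over $x_{z_i}$ applies one of the matrices $K$ to $\nu_i'$. Thus $\|\nu_{i-1}\|_1\ge\tau\|\nu_i\|_1$, and the claim follows. ∎

We now prove the proposition. Let $R_i,\Phi_i$ correspond to $F_i$, and let $W$ be the joint probability matrix of $(X_{R_1},X_{R_2})$ given $X_C=c$. The sets $R_1,R_2$ may overlap. By separation, neither meets $F_1\cup F_2$. Define

$$\Phi_1^f(\alpha,\rho)=\mathbb E\big[f\,\mathbf 1\{X_{A_1}=\alpha\}\mid X_{R_1}=\rho,\ X_C=c\big],$$

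and define $\Phi_2^g$ likewise. Given all variables outside $F_1\cup F_2$, the two bodies are independent, and the law of $X_{F_i}$ depends only on $X_{R_i}$ and $c$. Hence

$$M[fg]=\Phi_1^f\,W\,(\Phi_2^g)^\top,\qquad M=\Phi_1W\Phi_2^\top.$$

Lemma 1 gives $\Phi_i^+\Phi_i=I$. With $\Gamma_f=\Phi_1^f\Phi_1^+$ and $\Delta_g=(\Phi_2^g\Phi_2^+)^\top$, we obtain

$$M[f]=\Gamma_fM,\qquad M[g]=M\Delta_g,\qquad M[fg]=\Gamma_fM\Delta_g.\tag{5}$$

The proposition follows from $MM^+M=M$. ∎

### A.2 Correctness of the Moves

**Decomposing (3).** This step is standard (see Anandkumar et al., 2014). We include the version we need.

**Lemma 2.** *Let $K$ be a column-stochastic matrix with at most $q$ rows, and let $\pi$ be a probability vector. Suppose $\sigma_k(K)\ge\gamma$ and $\min_a\pi_a\ge\gamma$. From an estimate of $T=\sum_a\pi_aK(\cdot,a)^{\otimes3}$ with sufficiently small error $\eta\ge0$, one can compute $K$ up to column order with error $O(\eta)$. The constants depend only on $q,\gamma$.*

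*Proof.* Symmetrize the estimate $\hat T$. Summing out one index estimates $K\operatorname{diag}(\pi)K^\top$, which has rank $k$. Let $U$ consist of the top $k$ eigenvectors of this estimate, each divided by the square root of its eigenvalue.

The matrix $Z=U^\top K\operatorname{diag}(\pi)^{1/2}$ satisfies $ZZ^\top=I+O(\eta)$, so it is within $O(\eta)$ of an orthogonal matrix $Z_0$. Therefore

$$S_\xi:=U^\top\hat T(\xi,\cdot,\cdot)U=Z_0\operatorname{diag}(K(\xi,\cdot))Z_0^\top+O(\eta).$$

The $k$ polynomials $\sum_\xi K(\xi,a)t^\xi$ are distinct and have degree at most $q$. So they take distinct values at some $t\in[qk^2]$. By compactness, the best minimum gap is bounded below in terms of $q,\gamma$.

Choose $t\in[qk^2]$ to maximize the minimum eigenvalue gap of $\sum_\xi t^\xi S_\xi$. By the Weyl and Davis–Kahan inequalities, its unit eigenvectors $e_a$ are within $O(\eta)$ of the columns of $Z_0$, up to order and sign. Output $e_a^\top S_\xi e_a$. ∎

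**Reading off potentials.** Centering $\log K(\xi,a)$ in $\xi$ gives

$$\theta_{xz}(\xi,a)+\theta_x(\xi)+\sum_{u\in N(x)\setminus\{z\}}\theta_{xu}(\xi,c_u).$$

For one value of $c$, centering in $a$ isolates $\theta_{xz}$ and fixes a labeling of $z$. For every $c$, averaging over $a$ gives the sum of the other terms, regardless of column order. Averaging over coordinates of $c$ then separates those terms. The direct move is the same computation without $z$.

**Proof of (4).** The vertices $x,x'$ lie in neither body. Let $C$ consist of $x,x'$ and the fixed vertices, with $c_x=c_{x'}=1$. Let $f_a$ be the factor by which (2) changes when $X_x$ goes from $1$ to $a$ while $X_{x'}=1$. Define $g_b$ symmetrically.

The function $f_a$ depends only on neighbors of $x$. The hidden ones lie in $N[F_1]$. The observed ones avoid $F_2$, so they lie in $F_1\cup C$. The symmetric statements hold for $g_b$, so Proposition 1 applies.

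Let $\kappa(a,b)$ be the left side of (4). Changing both variables multiplies (2) by $\kappa(a,b)f_ag_b$. Thus

$$Q_{ab}=P(X_C=c)\,\kappa(a,b)\,M[f_ag_b].$$

Since $f_1=g_1=1$ and $\kappa(a,1)=\kappa(1,b)=1$, Proposition 1 gives $Q_{ab}=\kappa(a,b)\,Q_{a1}Q_{11}^+Q_{1b}$. Summing entries proves (4), whose denominator is positive. Centering $\log\kappa$ in both arguments gives $\theta_{xx'}$.

**Updating the table.** Let $Q$ and $Q'$ be the observed laws before and after the computed potentials are deleted from (2). For a direct or edge move, dividing $Q$ by the deleted factors gives a multiple of $Q'$. For a triplet move,

$$Q(\xi,\cdot)\exp\Big(-\theta_x(\xi)-\sum_{u\in N(x)\setminus\{z\}}\theta_{xu}(\xi,x_u)\Big)\ \propto\ \sum_a\psi_{xz}(\xi,a)\,Q'(a,\cdot),$$

so applying $\psi_{xz}^+$ and normalizing gives $Q'$. These operations commute with summing out variables outside the window.

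## B Proofs of Main Results

### B.1 Proof of Theorem 1 (Identifiability)

By Appendix A.2, the observed law determines the potentials deleted by the first move and the observed law of the remaining model. The only ambiguity is the labeling of $z$ in a triplet move. The remaining model keeps its other potentials, so it is still nonsingular. Induction on the number of moves finishes the proof. ∎

### B.2 Proof of Theorem 2 (Completeness)

Theorem 1 gives (c)⇒(d), and (d)⇒(a) is immediate. We prove (b)⇒(c) and then (a)⇒(b).

**Arrangements.** An *arrangement* is a finite family of simple arcs, again called strands, in a closed topological disk. Their ends are distinct points of the boundary. Any two strands meet at most once, where they cross, and no three meet at a point. The *cells* are the components of their complement. We shade the cells in a checkerboard pattern.

An arrangement defines a graph. Its vertices are the shaded cells, each crossing is an edge between the two shaded cells at that crossing, and the observed vertices are those that touch the boundary. The ends of an edge are separated by exactly the two strands of its crossing, so the graph is simple. Every reduced graph arises this way from its medial graph. It therefore suffices to show that the graph of every arrangement is solvable.

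An *ear* is a cell bounded by one boundary arc, its *base*, together with either one whole strand (a *digon*) or two strand segments (a *triangle*). To *trim* an ear, shrink the disk so as to remove the ear and a thin collar around it. This removes one strand or one crossing. Its effect on the graph is as follows.

| Ear | Effect of trimming |
|---|---|
| Unshaded digon | None |
| Shaded digon | Deletes an isolated observed vertex |
| Unshaded triangle | Deletes an edge between two observed vertices |
| Shaded triangle | Deletes an observed leaf and makes its neighbor observed |

In the next two lemmas, $I$ is a proper closed boundary arc, possibly a point, whose endpoints are not ends of strands. Let $J$ be the complementary open arc. We assume that **no strand has both ends on $I$**. The first lemma is a form of the usual sweeping argument for pseudolines (see Felsner and Weil, 2001).

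**Lemma 3.** *If the arrangement has a crossing, then it has an ear with base in $J$.*

*Proof.* Consider regions bounded by two strand segments that run from a common crossing to ends on $J$, together with the subarc of $J$ between those ends. Call such a region a *half-ear* if its first side contains no other crossing.

A half-ear exists. Take a strand with a crossing, follow it from an end on $J$ to its first crossing, and then follow the other strand to an end on $J$. Choose a half-ear that is minimal under inclusion.

Neither of its two strands continues into the region at the apex. Otherwise both would, and the continuation of the second would end on the base. Together with the first side, it would bound a smaller half-ear.

The second side has no other crossing either. Otherwise take its crossing nearest $J$. The strand entering there can leave through neither side, so it ends on the base. This again bounds a smaller half-ear.

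Hence any strand meeting the interior of the region lies inside it, with both ends on the base. No two such strands cross, since the construction above would then give a smaller half-ear. If there are such strands, an innermost one bounds a digon ear. If there are none, the region is a triangle ear. ∎

**Lemma 4.** *Mark the shaded cells touching $J$ as known. Then all other shaded cells can be reached by a sequence of forces in which no forcing cell touches $I$.*

*Proof.* We induct on the number of strands plus crossings.

Suppose there are no crossings. If there are no strands either, the only cell touches $J$. Otherwise every cell is bordered by a whole strand, which has an end on $J$. So all cells touch $J$ and there is nothing to prove.

Otherwise take an ear from Lemma 3. It does not touch $I$. If it is a shaded triangle whose unique neighbor is unknown, let it force that neighbor. In all cases, trim the ear.

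The arc $I$ is unchanged and the hypothesis persists. The known shaded cells that remain are exactly those touching the new arc $J$. Both ends of any deleted edge are known, so the forces given by induction are also valid before trimming. ∎

**Reduced implies solvable.** We again induct on the number of strands plus crossings. Without crossings, all vertices are isolated and observed, and direct moves delete them.

Otherwise, Lemma 3 with $I$ a single point gives an ear. It suffices to show that trimming it either leaves the graph unchanged or is a legal move. This is clear for a digon. So suppose the ear is a triangle with sides on strands $s_1,s_2$, and let $\omega$ be the cell opposite the ear at their crossing.

*Cutting the disk.* In the trimmed disk, $s_1$ and $s_2$ do not cross. Their new ends are consecutive on the boundary, and $\omega$ touches the boundary between them. Let $\omega_i$ be the cell across $s_i$ from $\omega$ at that end. The cells $\omega_1,\omega_2$ are the two that flanked the ear.

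Draw an arc $\zeta$ that starts on the boundary between the new ends and runs closely alongside $s_1$ until it meets the boundary again. It crosses neither $s_1$ nor $s_2$. It crosses every other strand at most once, because $s_1$ does. In particular, it passes through each cell at most once.

The arc $\zeta$ cuts the trimmed disk into two disks $\Omega_1\supset s_1$ and $\Omega_2\supset s_2$. Each cell has at most one piece in each, and $\omega_i$ lies wholly in $\Omega_i$.

*Building the routes.* Let $I_i$ be the boundary arc of $\Omega_i$ obtained by extending $\zeta$ from its starting point to just past the new end of $s_i$. The strand ends on $I_i$ are one end of $s_i$ and one for each strand that crosses $\zeta$. No strand has both ends there, so Lemma 4 applies in $\Omega_i$.

The initially known cells touch the original boundary, so they are observed in the original graph. The forcing cells do not touch $I_i$. They therefore lie wholly in $\Omega_i$ and differ from $\omega$ and $\omega_i$, so they have the same neighbors as in the original graph. Omit each force whose target is observed in the original graph. What remains is a route in that graph with two properties:

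1. It reaches every hidden vertex that has a piece in $\Omega_i$.
2. Its body $F_i$ consists of cells lying wholly in $\Omega_i$, other than $\omega$ and $\omega_i$.

No crossing lies on $\zeta$, so $F_1$ and $F_2$ are separated.

*Shaded ear.* The ear is an observed leaf $x$ with neighbor $z=\omega$. If $z$ is observed, trimming is a direct move. If $z$ is hidden, both routes reach it, since it has a piece on each side of $\zeta$. Neither body contains $x$ or $z$, so both are separated from $\{x\}$. Trimming is then a triplet move.

*Unshaded ear.* The crossing is an edge between the observed vertices $x=\omega_1$ and $x'=\omega_2$. Every hidden neighbor of $x$ has a piece in $\Omega_1$, so the first route reaches it. Every vertex of $N[x']$ other than $x$ has a piece in $\Omega_2$, so $F_1\cap N[x']=\emptyset$. The symmetric statements hold for the second route. Trimming is an edge move.

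This proves (b)⇒(c).

**Identifiable implies reduced.** We use the following published fact (Colin de Verdière et al., 1996; Curtis et al., 1998).

> A connected circular planar graph with at least two boundary vertices that is not reduced can be transformed by star–triangle moves into a multigraph with a loop, two parallel edges, or an interior vertex of degree one or two. The moves may go in either direction, and the center of each star is interior.

Suppose $G$ is not reduced, and take a component that is not. If it is an isolated hidden vertex, its field is undetectable. If it has an edge but at most one observed vertex, its couplings are undetectable at zero field. Otherwise apply the fact, stopping as soon as one of the listed configurations appears.

Consider Ising models with zero field and positive couplings. Each star–triangle move induces a bijection between such models that preserves the observed law. To see this, note that a positive even function of three spins is determined up to scale by its three correlations. Summing out the center of a star with couplings $\theta_1,\theta_2,\theta_3$ gives a triangle with couplings

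$$\frac14\log\frac{\cosh(2\theta_i+2\theta_j)+\cosh2\theta_l}{\cosh(2\theta_i-2\theta_j)+\cosh2\theta_l}>0.$$

Conversely, the correlations of an isolated triangle with positive couplings satisfy $0<c_{ij}c_{il}<c_{jl}$. So $\tanh^2\theta_i=c_{ij}c_{il}/c_{jl}$ defines the unique positive star with these correlations.

In the final multigraph, the coupling of a loop or of a hidden leaf does not affect the observed law. Parallel couplings enter only through their sum. The two couplings at a hidden vertex of degree two enter only through the product of their hyperbolic tangents.

In every case, infinitely many coupling vectors share one observed law. Pulling them back gives infinitely many nonsingular models on $G$ with that law. There are only finitely many relabelings, so $G$ is not identifiable. ∎

### B.3 Proof of Theorem 3 (Sampling Error)

The nonzero singular values of $M$ need not be bounded below. The factorizations (5) let us avoid such a bound. Below, $\|\cdot\|$ is the operator norm.

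**Lemma 5.** *Let $\|\Gamma\|,\|\Delta\|\le\Lambda$ with $\Lambda\ge1$. Suppose $\hat M$ and $\hat N_1$ are within $\eta$ of $M$ and $\Gamma M$, and $\hat N_2$ is within $\eta'$ of $M\Delta$. Put $\hat M^\dagger=\hat M^\top(\hat M\hat M^\top+\eta^2I)^{-1}$. Then*

$$\|\hat N_1\hat M^\dagger\hat N_2-\Gamma M\Delta\|\le 2\Lambda\eta'+6\Lambda^2\eta.$$

*Proof.* The singular value decomposition gives

$$\|\hat M^\dagger\|\le\frac1{2\eta},\qquad\|\hat M\hat M^\dagger\|,\ \|\hat M^\dagger\hat M\|\le1,\qquad\|\hat M\hat M^\dagger\hat M-\hat M\|\le\frac\eta2.$$

Write $\hat N_1=\Gamma\hat M+\Xi$, where $\|\Xi\|\le2\Lambda\eta$, and let $\hat\Gamma=\hat N_1\hat M^\dagger$. Then $\|\hat\Gamma\|\le2\Lambda$ and $\|(\hat\Gamma-\Gamma)\hat M\|\le\frac52\Lambda\eta$. Hence $\|(\hat\Gamma-\Gamma)M\|\le6\Lambda\eta$. The quantity to be bounded is the norm of $\hat\Gamma(\hat N_2-M\Delta)+(\hat\Gamma-\Gamma)M\Delta$. ∎

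From now on, implicit constants depend only on $q,d,B,\sigma$. Every intermediate model obeys the same bounds. So single-site conditional probabilities are $\Omega(1)$, and each entry of the window table is at least $e^{-O(w)}$.

Suppose the current table has $\ell_1$ error at most $\varepsilon\le e^{-c_1w}$, for a sufficiently large constant $c_1$. We follow the error through one move.

1. After dividing by the probability of $c$, the input matrices have error at most $\eta=e^{O(w)}\varepsilon$. We use this $\eta$ as the ridge parameter.
2. The functions $f,g$ used in the moves are $O(1)$. By Lemma 1, the matrices $\Gamma_f,\Delta_g$ in (5) have norm $e^{O(w)}$.
3. Apply Lemma 5 once for (4), and twice, from the right, for (3). The intermediate product in (3) is again of the form $M[g]=M\Delta_g$. The resulting errors are $e^{O(w)}\varepsilon$.
4. The normalized denominator in (4) is $\mathbb E[f_ag_b\mid c]=\Omega(1)$. Lemma 2 applies with $\gamma=\Omega(1)$. All logarithms are taken of quantities that are $\Omega(1)$. So the potentials have error $e^{O(w)}\varepsilon$.
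5. The update divides by factors that are $\Theta(1)$ and may apply $\psi_{xz}^+$, which is Lipschitz near a matrix with $k$th singular value at least $\sigma$. It then normalizes by a ratio of partition functions that is $\Theta(1)$. So the new table has error $e^{O(w)}\varepsilon$.

There are $O(w)$ moves, so the total amplification is $e^{O(w^2)}$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the initial error is at most $e^{O(w)}\sqrt{\log(2/\delta)/n}$.

This proves the bound when $\sqrt{\log(2/\delta)/n}\le e^{-c_2w^2}$ for a large constant $c_2$. In the remaining case it holds trivially for large $c_0$, once we clip outputs to $[-B,B]$ and return zero when a step is undefined. Forming the table takes time $O(nw)$, and all later steps act on arrays of size $e^{O(w)}$. ∎

### B.4 Proof of Theorem 4 (Optimality with Dependent Errors)

**Routes.** Let $y_i$ and $x_i$ be the label and source at site $i$. Use coordinates $(t,u)\in\mathbb Z\times\mathbb Z^{p-1}$ centered at $i$, and put $\ell=r+1$.

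First, the sources at $(t,u)$ with $t\in\{\ell,\ell+1\}$ and $\|u\|_1\le\ell$ force their own labels. Then, for $t=\ell,\ell-1,\dots,1$, each label $(t,u)$ with $\|u\|_1\le t-1$ forces $(t-1,u)$. This is legal, because at stage $t$ the labels with $\|u\|_1\le t$ in layers $t$ and $t+1$ are known. The route reaches $y_i$. Its reflection under $t\mapsto-t$ is a second route.

Sources in either body are at distance more than $r$ from site $i$. Sources in opposite bodies are at distance at least $\min(2\ell,\,L-2\ell-2)>r$. The forcing labels lie in layers $1,\dots,\ell$ and $-\ell,\dots,-1$, and no edge joins these two groups. Thus $\{x_i\},F_1,F_2$ are pairwise separated, and the triplet move at $x_i$ is legal.

The move remains legal after triplet moves at other sources. We simply omit the forces whose targets have become observed.

**Upper bound.** For each $i$, start from the original graph. Perform triplet moves at $x_i$ and then at the sources of its $2p$ neighbors, followed by a direct move at $y_i$. This yields all potentials involving $x_i$ or $y_i$, and the window size depends only on $p,r$. Apply Theorem 3 to each of these $D$ runs with failure probability $\delta/D$.

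It remains to align the labelings. Each run that exposes $y_j$ also estimates $\theta_{x_jy_j}$. The columns of this matrix are $\Omega(1)$ apart, because $\psi_{x_jy_j}$ has $k$th singular value at least $\sigma$. When the error is below a small constant, matching columns with the estimate from run $j$ makes all labelings consistent. Otherwise the bound is trivial for large $C_0$. The total time is $O(nD)$.

**Lower bound.** Take a model $P_0$ in the class and set its source singleton potentials to zero. Let $P_i$ instead have $\theta_{x_i}=\varepsilon(1,-1,0,\dots,0)$, where $\varepsilon=\sqrt{\log D/(2n)}\le B$. These $D$ models are $\varepsilon$ apart under every relabeling.

Each $P_i$ is an exponential tilt of $P_0$ by a statistic in $[-1,1]$, whose variance is at most one. So the joint laws of labels and votes satisfy

$$KL(P_i\|P_0)\le\int_0^\varepsilon t\,dt=\varepsilon^2/2.$$

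By Fano's inequality, any test for $i$ errs with probability at least

$$1-\frac{n\varepsilon^2/2+\log2}{\log D}\ge\frac12.$$

An estimate with error below $\varepsilon/2=\sqrt{\log D/(8n)}$ would determine $i$, which proves the claim. ∎
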